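# Contractual Reinforcement Learning without Regularity Assumptions: Searching by Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

In contractual reinforcement learning, a principal learns to steer a far-sighted agent through an unknown Markov decision process by paying for state transitions. Wu, Chen, Wang, Wang and Xu obtained $\tilde O(\sqrt T)$ regret when the agent's costs are known and the instance satisfies inducibility, mixing, cost-gap and volume conditions. We remove all of these requirements. With $S$ states, $A$ actions, horizon $H$ and payment cap $\eta\ge1$, our algorithm has regret $O(\sqrt{\eta H^3S^2AT}\,\ln(\eta HSA/\delta))$ with probability $1-\delta$ on every instance, plus a term that depends only on $\eta,H,S,A$. Lower bounds show that the exponent of each of $T,H,A,\eta$ is optimal. The additive term is exponential, and we prove that an additive term exponential in $HS$ is unavoidable. The algorithm never estimates costs. It revises a finite pool of contracts only when the responses to two of them visibly disagree.

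## 1 Introduction

> *"We must look at the price system as such a mechanism for communicating information if we want to understand its real function…"*
>
> — F. A. Hayek, *The Use of Knowledge in Society*, 1945.

A contract changes what an agent does, and his response reveals something about him. A platform that pays creators or freelancers has few other sources of information. It does not know what their effort costs, which kinds of work it can induce, or which situations it will ever see.

Wu et al. [1] model this problem as a principal-agent Markov decision process (PAMDP). Their main learning theorem gives $\tilde O(\sqrt T)$ regret under the following requirements:

- The costs are known, and the costs of distinct actions are separated by a gap.
- Every action has a best-response region of non-negligible volume.
- Every action policy can be induced with a margin $\lambda$.
- Every transition has probability at least $\kappa$, and every state is reachable.

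For unknown costs their rate is $\tilde O(T^{2/3})$, given inducibility and an inducing contract for every action. We show that the square-root rate needs none of this.

**Contributions.** Our main result, Theorem 2, bounds the regret on every PAMDP with payment cap $\eta\ge1$. Costs, transitions and rewards are all unknown, and no contract is supplied in advance. The bound contains no instance-dependent constant and, at fixed confidence, no factor $\ln T$. For constant $\eta$, its leading term is also smaller than that of [1] by a factor $\sqrt H$. The same leading term holds for history-dependent contracts (Corollary 2.1).

Theorem 3 gives lower bounds $\Omega(\sqrt{H^3SAT})$ and $\Omega(\sqrt{\eta T})$. It also shows that regret can stay linear for $e^{\Omega(HS)}$ episodes.

The main obstacle is that a far-sighted agent's response is never seen in full. His choice at a rare state can decide what he does at a common one, and without inducibility no small extra payment protects against this uncertainty. We therefore interleave the search for contracts with optimistic learning. The key step, Lemma 5, shows that the absence of visible disagreement is enough to certify optimism.

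Our improvement is statistical. The algorithm is not computationally efficient, and on well-conditioned instances its additive term can far exceed the warm-start cost in [1].

*Table 1: Leading regret terms. Additive search costs are omitted.*

| Setting | Requirements beyond the model | Regret |
|---|---|---|
| Bandit [1] | inducibility, inducing contracts | $\tilde O(T^{2/3})$ |
| Bandit, Theorem 1 | none | $O(\sqrt{\eta SAT}\ln(\eta A/\delta))$ |
| PAMDP [1, Theorem 3] | all those listed above | $\tilde O((S\sqrt A+\kappa^{-1/2})H^2\sqrt T)$ |
| PAMDP, Theorem 2 | none | $O(\sqrt{\eta H^3S^2AT}\ln(\eta HSA/\delta))$ |

The theorem in [1] is printed with $A^{-1/2}$. Its proof yields $\sqrt A$, which is the form shown here.

**Related Work.** As in [1], our principal observes each action after paying for its outcome. Known general rates are slower when actions stay hidden [2, 3]. With $S$ outcomes and arbitrary action sets the minimax rate is $\tilde\Theta(T^{S/(S+1)})$ [4], and with few actions $\tilde O(T^{4/5})$ is achievable [5]. Square-root regret is known when payments may depend directly on actions [6]. Other work on PAMDPs studies planning [7], subgame-perfect equilibria [8], and agents with misspecified models [9]. We know of no earlier square-root bound for general PAMDPs. Appendix A credits the techniques we use.

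## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process

A PAMDP has a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge2$, and a horizon $H$. It is specified by an initial distribution $P_0$, kernels $P_h(\cdot\mid s,a)$, costs $c_h(s,a)\in[0,1]$ and mean rewards $\iota_h(s,s')\in[0,1]$. A *contract policy* is a vector of payments
$$x=(x_h(s,s'))\in\mathcal X:=[0,\eta]^D,\qquad D:=HS^2 .$$
As in [5], the cap satisfies $\eta\ge1$, so $\iota\in\mathcal X$.

In each episode the principal commits to some $x$, and $s_1\sim P_0$. Step $h$ then runs as follows.

1. The agent takes an action $a_h$ at cost $c_h(s_h,a_h)$.
2. The state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ is drawn and observed.
3. The principal receives a reward in $[0,1]$ with conditional mean $\iota_h(s_h,s_{h+1})$, and pays $x_h(s_h,s_{h+1})$.
4. The principal learns $a_h$. She never sees its cost.

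### 2.2 The Optimal Contract Policy

Let $\Pi$ be the set of the $A^{HS}$ deterministic Markov action policies. For $\pi\in\Pi$, let $C^\pi$ be the expected total cost and let $q^\pi_h(s,s')=\Pr^\pi[s_h=s,s_{h+1}=s']$, so that $\|q^\pi\|_1=H$. The agent's and the principal's values are
$$U(x,\pi)=q^\pi\cdot x-C^\pi,\qquad V(x,\pi)=q^\pi\cdot(\iota-x).$$
Each party's total payoff in an episode lies in an interval of length at most $R:=2\eta H$.

The agent answers $x$ with $\pi^x\in\arg\max_\pi U(x,\pi)$. The map $x\mapsto\pi^x$ is fixed, but its tie-breaking is arbitrary and unknown. Write $V^x=V(x,\pi^x)$. The benchmark is the commitment value of [1], with ties resolved for the principal:
$$V^*=\max\{V(x,\pi):x\in\mathcal X,\ \pi\in\arg\max\nolimits_{\pi'}U(x,\pi')\}.$$
Fix a maximizer $(x^*,\pi^*)$. The zero contract shows that $V^*\ge0$.

Moving $x^*$ slightly towards $\iota$ makes the agent share the principal's losses. We use this idea, due to [10], in the following form.

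**Lemma 1.** *Let $0<\Delta\le1/2$ and $x^\circ=x^*+\Delta(\iota-x^*)\in\mathcal X$. If $\|y-x^\circ\|_\infty\le2\eta\Delta^2$, then every $\pi\in\Pi$ satisfies*
$$V^*\le V(y,\pi)+3R\Delta+\frac{U(y,\pi^*)-U(y,\pi)}{\Delta}.$$

### 2.3 The Contractual Reinforcement Learning Problem

The principal knows only $\mathcal S,\mathcal A,H,\eta$ and the number of episodes $T\ge3$. If she plays $x^t$ in episode $t$, her regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\rho_t,\qquad \rho_t:=V^*-V^{x^t}\in[0,R].$$
Throughout, $\delta\in[1/T,1)$ is a failure probability, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## 3 Warm-up: Solving the Contractual Bandit Learning Problem

The bandit problem has $H=1$ and one initial state, so we may take $D=S$ and $\Pi=\mathcal A$. Its solution has two components. We describe both for general $H$, because Section 4 reuses them.

### 3.1 Searching by Conflicts

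The search maintains a family of disjoint polytopes in $\mathcal X$, called *cells*. Their vertices are called *anchors*.

**Definition 1 (Records, Conflicts and Twins).** The *record* of $z\in\mathcal X$ lists the pairs $(h,s)$ visited in earlier episodes played with $z$, together with the actions $\pi^z_h(s)$ observed there. A *conflict of type* $(h,s,\{a,a'\})$, where $a\ne a'$, is a pair $z,z'$ in one cell whose records show $a$ and $a'$ at $(h,s)$. Two actions are *twins* at $(h,s)$ if they have the same cost and transition distribution there.

Put
$$m=|\Pi|^2,\qquad W=mD\ln T,\qquad\gamma=D/T^3 .$$
Let $\mathcal L$ be the finite set of functions $\ell(x)=u\cdot x/\eta+b$ with $\|u\|_\infty=1$, $|b|\le D$, and all entries of $(u,b)$ in $T^{-3}\mathbb Z$. We say that $\ell$ *touches* a segment if $|\ell|\le\gamma$ somewhere on it.

Given positive weights on $\mathcal L$, a *net* is a set of at most $\lceil4mD\ln(4|\mathcal L|+1)\rceil$ functions of $\mathcal L$ with the following property. Every segment of $\mathcal X$ that is touched by at least a $1/(2m)$ fraction of the weight is touched by a member of the net.

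> **Algorithm 1: Search by Conflicts**
>
> *State.* Each type $\tau$ has weights $w_\tau$ on $\mathcal L$, initially all $1$, and a net $\mathcal N_\tau$ for them. Let $\mathcal N=\bigcup_\tau\mathcal N_\tau$. The cells are the nonempty sets
> $$\{x\in\mathcal X:\sigma_\ell\,\ell(x)\ge2\gamma\ \text{ for all }\ell\in\mathcal N\},\qquad\sigma\in\{\pm1\}^{\mathcal N}.$$
> *Settle.* While there is a conflict $z,z'$ whose type $\tau$ is not retired, perform this update:
>
> 1. Double $w_\tau(\ell)$ for every $\ell$ that touches $[z,z']$.
> 2. Recompute $\mathcal N_\tau$ and the cells.
> 3. Retire $\tau$ if it has been updated $K:=\lceil6m\ln|\mathcal L|\rceil$ times.

**Lemma 2.** *Nets always exist, and the following statements hold whatever contracts are played.*

1. *There are at most $W^{O(1)}$ updates in total, and at most $W^{O(D)}$ anchors at any time.*
2. *If $(h,s,\{a,a'\})$ is retired, then $a$ and $a'$ are twins at $(h,s)$.*
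3. *If $T\ge W^{C_0}$, where $C_0$ is an absolute constant, then every point of $\mathcal X$ is always within $\ell_\infty$-distance $\eta/T^2$ of a cell.*

### 3.2 Optimistic Values of Contracts

Replace each observed reward by a random bit with that mean. An *outcome* is a next state together with this bit. An *index* $j$ is either a triple $(h,s,a)$ or the initial draw, which we treat as step $0$ with bit $0$. There are $J=HSA+1$ indices, or $J=A+1$ in the bandit problem.

Let $P_j$ be the outcome distribution of $j$, and let $n_j$ count its visits before episode $t$. If $n_j\ge1$, let $\bar n_j$ be the largest power of two not exceeding $n_j$, and let $\hat P_j$ be the empirical distribution of the first $\bar n_j$ outcomes. Define
$$d(p,p')=\sum_o\big(\sqrt{p(o)}-\sqrt{p'(o)}\big)^2,\qquad\beta(n)=4S+2\ln\frac{8JT}{n\delta}.$$
Call $Q=(Q_j)$ *plausible* if $d(Q_j,\hat P_j)\le\beta(\bar n_j)/\bar n_j$ for every visited $j$. Let $V_Q(z,\pi)$ be the expected sum of bits minus payments under $Q$ and $\pi$, and set
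$$\bar V_t(z)=\max\{V_Q(z,\pi):Q\text{ is plausible and }\pi\text{ agrees with the record of }z\}.$$
The *escape probability* $p_t(z)$ is the probability that a fresh trajectory under $z$ visits a pair $(h,s)$, $h\le H$, missing from the record of $z$ before episode $t$.

**Lemma 3.** *Let $\Gamma=\ln(\eta J/\delta)$. For any adaptive choice of $x^1,\dots,x^T$, the following holds with probability at least $1-3\delta/4$. For all $t$ and $z$ we have $\bar V_t(z)\ge V^z$. Moreover,*
$$\bar V_t(x^t)-V^{x^t}\le R\,p_t(x^t)+\rho_t/2+e_t,$$
*where $e_t\ge0$ and $\sum_te_t=O\big(H\sqrt{\eta JST}\,\Gamma+\eta HJS\Gamma^2\big)$.*

The bandit algorithm alternates between calling Settle and playing an unplayed anchor. Once Settle leaves no unplayed anchor, it plays an anchor maximizing $\bar V_t$ in every remaining round.

**Theorem 1.** *On every contractual bandit instance, with probability at least $1-\delta$ this algorithm has*
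$$\operatorname{Reg}(T)\le O\big(\sqrt{\eta SAT}\,\ln(\eta A/\delta)\big)+\eta\,(SA\ln(\eta T))^{O(S)}.$$

The reason is convexity. An action that is optimal at all vertices of a cell is optimal throughout the cell, so Lemma 1 shows that some anchor is nearly optimal. The proofs for this section are in Appendix C.

## 4 The Complexity of Contractual Reinforcement Learning

For $H>1$, one episode reveals only part of $\pi^z$. Responses at two anchors may differ at a rare state without producing a conflict, and Lemma 1 magnifies the resulting error by $1/\Delta$. Replaying every anchor until this error is negligible would be too expensive, because most anchors are poor contracts.

We make two changes. First, an exploration bonus decides how often each anchor is replayed, so poor anchors are checked less thoroughly. Second, we add *probes* inside the cells, which allow a much smaller bonus. Set
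$$\xi=T^{-1/(4D+4)},\qquad\Delta=\sqrt{\xi/T},\qquad\Lambda=8\xi/\Delta=8\sqrt{\xi T}.$$
A probe is a point
$$\frac{\sum_{i=0}^D(1+\xi)^{-k_i}z_i}{\sum_{i=0}^D(1+\xi)^{-k_i}},$$
where $z_0,\dots,z_D$ are anchors of one cell, possibly repeated, and each $k_i$ is an integer in $[0,6\ln T/\xi]$.

The *pool* consists of the current anchors and probes. Put $\Lambda_z=\Lambda$ for anchors and $\Lambda_z=4$ for the other pool members. If $z$ was played $N_t(z)$ times before episode $t$, define
$$\varepsilon_t(z)=\frac{2R\psi}{N_t(z)+1},\qquad\psi=HS+\ln(4T^3).$$

> **Algorithm 2: Contractual RL with Interleaved Search**
>
> For $t=1,\dots,T$:
>
> 1. Call Settle and form the pool.
> 2. Play a pool member $x^t$ that maximizes $I_t(z)=\bar V_t(z)+(\Lambda_z+1)\,\varepsilon_t(z)$.
> 3. Update the record of $x^t$, the counts and the estimates.

**Theorem 2.** *There is an absolute constant $C$ such that, on every PAMDP, with probability at least $1-\delta$ Algorithm 2 has*
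$$\operatorname{Reg}(T)\le C\sqrt{\eta H^3S^2AT}\,\ln\frac{\eta HSA}{\delta}+(\eta A)^{CH^3S^5}.$$

**Certifying Optimism.** The proof uses two further lemmas. The first bounds the unseen part of each response. The second is the central step.

**Lemma 4.** *With probability at least $1-\delta/4$, we have $R\,p_t(z)\le\varepsilon_t(z)$ for all $t$ and $z$.*

**Lemma 5.** *Suppose that $T\ge W^{C_0}$, that $\xi\le1/2$, and that the events of Lemmas 3 and 4 hold. Then $I_t(x^t)\ge V^*-3R\Delta$ in every episode.*

With anchors alone, our argument would need a bonus weight of order $1/\Delta$, and the number of anchors would enter the coefficient of $\sqrt T$. Probes reduce the weight by a factor of order $\xi$. This moves the whole search cost below $\sqrt T$.

**History-Dependent Contracts.** The dimension of the contract space affects only the additive term, which gives the following extension.

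**Corollary 2.1.** *Let the payment at step $h$ be any function of $(s_1,\dots,s_{h+1})$ with values in $[0,\eta]$, for both the learner and the benchmark. Let the agent respond with a history-dependent policy. Then the bound of Theorem 2 is achievable with the same leading term, and with $S$ replaced by $S^{H+2}$ in the additive term.*

**Lower Bounds.** Best responses carry information about transitions, so the usual MDP lower bounds do not transfer automatically. In parts (a) and (b) below, we adjust the costs or kernels so that all the candidate instances share one response map.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. In each case below, every algorithm incurs the stated regret with probability at least $1/7$ on some instance, even if ties favor the principal.*

- *(a) If $H,S\ge4$ and $T\ge H^3SA^3$, then $\operatorname{Reg}(T)\ge c\sqrt{H^3SAT}$.*
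- *(b) If $(H,S,A)=(1,4,2)$ and $T\ge\eta$, then $\operatorname{Reg}(T)\ge c\sqrt{\eta T}$.*
- *(c) If $\eta=1$, $A=3$, $H\ge3$, $S\ge5$ and $T\le\frac12e^{cHS}$, then $\operatorname{Reg}(T)\ge T/74$.*

By (c), any general bound of the form $\operatorname{poly}(H,S,A,\ln T)\sqrt T+B$, with $B$ independent of $T$, must have $B\ge e^{\Omega(HS)}$. The proofs for this section are in Appendix D.

## 5 Conclusion

When actions are observed after payment, contractual reinforcement learning admits $\sqrt T$ regret without known costs or regularity assumptions. For constant $\eta$, our leading term is within a factor $\sqrt S\ln(HSA/\delta)$ of optimal. Closing this gap remains open. So does finding the right additive term between $e^{\Omega(HS)}$ and $(\eta A)^{O(H^3S^5)}$.

## Appendix A Further Discussion on Related Work

**Learning from Best Responses.** Best-response regions have been learned from exact queries in Stackelberg games [11, 12, 13] and for general convex partitions [14]. Theorem 1 is close in spirit to combining that work with [10]. Those methods see the complete response to each query, which is unavailable here for $H>1$. An exponential query lower bound for Stackelberg games appears in [12].

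**Techniques.** Algorithm 1 combines ε-nets [15] with Clarkson's iterative reweighting [16]. Lemma 3 uses model-based optimism [17], count-dependent confidence levels as in [18], and a Hellinger comparison of trajectories in the spirit of [19]. The new ingredients are the use of conflicts between partial responses and the anchor-and-probe certificate of Lemma 5.

**Computation.** Wu et al. give two solvers. The bound in Table 1 is for the one that enumerates $\Pi$. The other runs in polynomial time, and its regret has a factor $\lambda^{1-H}$. Bollini et al. [7] note that the approach of [1] targets subgame-perfect policies, and they prove in a closely related model that optimal Markov commitment is NP-hard. Our benchmark is the commitment optimum, so it is at least the value of any Markov contract policy within the cap.

## Appendix B Omitted Content in Section 2

*Proof of Lemma 1.* For every $\pi$ we have $U(x^\circ,\pi)=U(x^*,\pi)+\Delta V(x^*,\pi)$. Since $\pi^*$ is a best response to $x^*$,
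$$U(x^\circ,\pi^*)-U(x^\circ,\pi)\ge\Delta\,(V^*-V(x^*,\pi)).$$
Replacing $x^\circ$ by $y$ changes the left side by at most $2H\cdot2\eta\Delta^2=2R\Delta^2$. Also $\|y-x^*\|_\infty\le\eta\Delta+2\eta\Delta^2\le2\eta\Delta$, so $V(x^*,\pi)\le V(y,\pi)+R\Delta$. Combining these bounds and dividing by $\Delta$ proves the lemma. ∎

## Appendix C Proofs in Section 3

### C.1 The Search Procedure

*Proof of Lemma 2.* **Existence of nets.** A function $\ell$ fails to touch a segment exactly when $\ell>\gamma$ at both endpoints or $\ell<-\gamma$ at both. The set of touching functions is therefore determined by the sign vectors of the two endpoints with respect to the $2|\mathcal L|$ hyperplanes $\ell=\pm\gamma$.

An arrangement of $n$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom ni\le(2n+1)^D$ sign vectors. Hence there are at most $(4|\mathcal L|+1)^{2D}$ touching sets. Draw $k=\lceil4mD\ln(4|\mathcal L|+1)\rceil$ functions independently, in proportion to their weights. The probability of missing some touching set of relative weight at least $1/(2m)$ is at most
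$$(4|\mathcal L|+1)^{2D}\,(1-1/(2m))^k<1.$$

**Part 1.** We have $|\mathcal L|\le(3DT^3)^{D+1}$, so $k,K\le W^{O(1)}$. There are at most $m$ types. Thus there are at most $mK\le W^{O(1)}$ updates, and $|\mathcal N|\le mk\le W^{O(1)}$. Each anchor is the unique solution of $D$ equations of the form $\ell=\pm2\gamma$, $x_i=0$ or $x_i=\eta$. So there are at most $(2|\mathcal N|+2D)^D\le W^{O(D)}$ anchors.

**Part 2.** Consider each pair $\pi,\pi'$ for which $U(\cdot,\pi)-U(\cdot,\pi')$ is nonconstant and has a zero in $\mathcal X$. Rescale this function to the form $u\cdot x/\eta+b$ with $\|u\|_\infty=1$. Then $|b|\le D$. Rounding $(u,b)$ to the nearest multiples of $T^{-3}$ gives a member of $\mathcal L$, and changes the function by at most $(D+1)/(2T^3)\le\gamma$ on $\mathcal X$. Let $\mathcal L^*$ be the set of these rounded functions, so $|\mathcal L^*|\le m$.

Suppose $a,a'$ are not twins at $(h,s)$, and let $z,z'$ be a conflict of type $\tau=(h,s,\{a,a'\})$. Both $\pi^z$ and $\pi^{z'}$ reach $(h,s)$ with positive probability.

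We claim that $q^{\pi^z}\ne q^{\pi^{z'}}$. Otherwise, normalizing the coordinates $(h,s,\cdot)$ gives $P_h(\cdot\mid s,a)=P_h(\cdot\mid s,a')$, so the two costs differ. The policy using the more expensive action could then be strictly improved, which contradicts its optimality.

Thus $U(\cdot,\pi^z)-U(\cdot,\pi^{z'})$ is nonconstant. It is nonnegative at $z$ and nonpositive at $z'$, so its rounded version touches $[z,z']$. Every update of $\tau$ therefore doubles the weight of some member of $\mathcal L^*$.

On the other hand, $z$ and $z'$ lie in one cell, so no member of $\mathcal N_\tau$ touches $[z,z']$. By the net property, each update multiplies the total weight by at most $1+1/(2m)$. After $K$ updates we would have
$$2^{K/m}\le|\mathcal L|\,e^{K/(2m)}.$$
This is false, because $K\ge6m\ln|\mathcal L|$ and $6(\ln2-\frac12)>1$. So $\tau$ is never retired.

**Part 3.** Any point of $\mathcal X$ lies in an axis-parallel subcube of $\mathcal X$ with side $\eta/T^2$. Integrating along a coordinate with $|u_i|=1$ shows that a slab $\{|\ell|<2\gamma\}$ covers at most a fraction $4\gamma T^2=4D/T$ of this subcube. For large enough $C_0$ we have $4D|\mathcal N|<W^{C_0}\le T$. Some point of the subcube then avoids all the slabs, and so lies in a cell. ∎

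### C.2 The Optimistic Values

We use the following result [20, Theorem I.3]. If $\hat p$ is the empirical distribution of $n$ independent samples from a distribution $p$ on $k$ symbols, then for $0\le\theta<n$,
$$\mathbf E\,e^{\theta\,\mathrm{KL}(\hat p\|p)}\le(1-\theta/n)^{-(k-1)}.$$
We also use the standard inequalities $d\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt d$, and the fact that $\sqrt d$ is a metric.

*Proof of Lemma 3.* **Confidence event.** Regard the successive outcomes of each index as an i.i.d. sequence drawn in advance. Take $k=2S$ and $\theta=n/2$ above. By Markov's inequality, the first $n$ outcomes violate $d(\hat P_j,P_j)\le\beta(n)/n$ with probability at most $n\delta/(8JT)$. Summing over $j$ and over powers of two $n\le T$ gives at most $\delta/4$.

Outside this event the true model is always plausible. Since $\pi^z$ agrees with the record of $z$, we get $\bar V_t(z)\ge V^z$. By the triangle inequality and $\bar n_j>n_j/2$, every plausible $Q$ satisfies $d(Q_j,P_j)\le\phi(n_j)$, where
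$$\phi(0)=2,\qquad\phi(n)=\min\{2,\,8\beta(n/2)/n\}.$$

**One episode.** Fix $t$, put $z=x^t$, and let $(Q,\pi)$ attain $\bar V_t(z)$. Expectations below are over episode $t$, given the past. For $h=0,\dots,H$, let $j_h$ and $o_h$ be the index and outcome at step $h$, and put $L_h=Q_{j_h}(o_h)/P_{j_h}(o_h)$.

Call step $h$ *young* if $n_{j_h}<n_0:=T/(\eta J)$, and *old* otherwise. Define
$$F_t=\sum_{h\text{ young}}\sqrt{\phi(n_{j_h})},\qquad G_t=\sum_{h\text{ old}}\phi(n_{j_h}),$$
and let $\bar F_t,\bar G_t$ be their expectations. The conditional mean of $(1-L_h)_+$ is $\mathrm{TV}(P_{j_h},Q_{j_h})$, so
$$\mathbf E\sum_{h\text{ young}}(1-L_h)_+\le\bar F_t.\tag{C.1}$$

For old steps put $\omega_h=\sqrt{L_h}-1$ and $d_h=d(P_{j_h},Q_{j_h})$. For young steps set both to zero. Given the earlier steps, $\omega_h$ has mean $-d_h/2$ and second moment at most $d_h$. We claim that
$$Z:=\Big(1-\prod_{h\text{ old}}L_h\Big)_+\le2\Big|\sum_h\omega_h\Big|+4\sum_h\omega_h^2 .$$
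If some $\omega_h<-1/2$, the right side exceeds $1$. Otherwise the claim follows from $1-v\le-\ln v$ and $\ln(1+\omega)\ge\omega-\omega^2$.

Thus $Z\le2|M|+Z'$, where $M=\sum_h(\omega_h+d_h/2)$ and $Z'=\sum_h(d_h+4\omega_h^2)$. The sum $M$ has martingale increments, so $\mathbf EM^2\le\bar G_t$. Also $\mathbf EZ'\le5\bar G_t$. Since $Z\le1$,
$$Z^2\le2|M|Z+Z'\le Z^2/2+2M^2+Z',$$
and therefore
$$\mathbf EZ^2\le14\bar G_t.\tag{C.2}$$

Let $Y$ be $H$ minus the sum of the bits plus the sum of the payments. Then $Y\in[0,R]$. Since $V^*\ge0$, we have $\mathbf EY=H-V^z\le H+\rho_t$.

Let $L'$ be the likelihood ratio of the outcome sequence under $(Q,\pi)$ relative to $(P,\pi^z)$. As $Y\ge0$, its mean under $(Q,\pi)$ is at least $\mathbf E[YL']$. Hence
$$\bar V_t(z)-V^z\le\mathbf E[Y(1-L')_+].$$
Unless the trajectory escapes the record of $z$, we have $L'=\prod_hL_h$. The inequality $(1-vv')_+\le(1-v)_++(1-v')_+$ for $v,v'\ge0$ then gives
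$$(1-L')_+\le\mathbf 1\{\text{escape}\}+\sum_{h\text{ young}}(1-L_h)_++Z.$$
By (C.1), (C.2) and Cauchy–Schwarz,
$$\bar V_t(z)-V^z\le Rp_t(z)+R\bar F_t+\sqrt{14R(H+\rho_t)\bar G_t}\le Rp_t(z)+\rho_t/2+e_t,$$
where $e_t:=R\bar F_t+7R\bar G_t+\sqrt{14RH\bar G_t}$.

**Summation.** An episode visits each index at most once, so each index contributes at most once with each count. We have $\beta(n_0/2)=O(S\Gamma)$ and $\beta(n/2)=\beta(n_0/2)+2\ln(n_0/n)$. Consequently,
$$\sum_tG_t\le J\cdot O(S\Gamma)\,\big(1+\ln(T/n_0)\big)=O(JS\Gamma^2),$$
$$\sum_tF_t\le O(J)+O(J)\int_0^{n_0}\sqrt{\frac{S\Gamma+\ln(n_0/v)}{v}}\,dv=O\Big(J+\sqrt{JS\Gamma T/\eta}\Big).$$

Both $F_t$ and $G_t$ lie in $[0,4H]$. Any random variable $X\in[0,1]$ satisfies $\mathbf Ee^{-X}\le e^{-\mathbf EX/2}$. So $\exp\big(\sum_{t'\le t}(\bar F_{t'}/2-F_{t'})/(4H)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/4$,
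$$\sum_t\bar F_t\le2\sum_tF_t+8H\ln(4/\delta).$$
The same holds for $G$. Finally, $H\le J$ and $\sum_t\sqrt{\bar G_t}\le\sqrt{T\sum_t\bar G_t}$. Substituting these bounds gives the claimed bound on $\sum_te_t$. ∎

### C.3 The Bandit Regret

*Proof of Theorem 1.* Here $W=A^2S\ln T$ and $R=2\eta$. If $T<W^{C_0}$, the trivial bound $RT$ suffices. Otherwise, Lemma 2 shows that the search takes at most $W^{O(S)}$ rounds, each with regret at most $R$.

Suppose the search finishes. Take $\Delta=1/T$ in Lemma 1, and choose a point $y$ of a cell within $\eta/T^2$ of $x^\circ$. All anchors of this cell have been played, and their responses are equal or twins. So one action $\bar a$ is a best response at every vertex, and hence at $y$. Lemma 1 gives $V(y,\bar a)\ge V^*-3R/T$. By linearity, some anchor $z$ of the cell has $V^z=V(z,\bar a)\ge V^*-3R/T$.

In the remaining rounds $p_t(x^t)=0$. On the event of Lemma 3,
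$$\rho_t\le3R/T+\bar V_t(x^t)-V^{x^t}\le3R/T+\rho_t/2+e_t.$$
Summing with $H=1$ and $J=A+1$ proves the theorem. The term $\eta JS\Gamma^2$ is absorbed by the additive term, since $\delta\ge1/T$. ∎

## Appendix D Proofs in Section 4

### D.1 Escape Probabilities

*Proof of Lemma 4.* Consider the $i$-th distinct contract policy played, and condition on the history up to its selection. Its successive trajectories are i.i.d.

Fix $n\le T$ and a set $E\subseteq[H]\times\mathcal S$ that one trajectory leaves with probability greater than $\psi/n$. The first $n$ trajectories all stay in $E$ with probability at most $e^{-\psi}$. A union bound over $i$, $n$ and $E$ gives total probability at most $T^22^{HS}e^{-\psi}\le1/(4T)\le\delta/4$.

Outside this event, $p_t(z)\le\psi/N_t(z)\le2\psi/(N_t(z)+1)$ whenever $N_t(z)\ge1$. If $N_t(z)=0$, then $\varepsilon_t(z)\ge R$. ∎

### D.2 Optimism

*Proof of Lemma 5.* Fix an episode, drop the subscript $t$, and write $I=I_t(x^t)$. The assumption $\xi\le1/2$ implies $T\ge D+1$ and $1/T\le\Delta\le1/2$.

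**Step 1: A probe near the optimum.** By Lemma 2, some cell contains a point $y^0$ within $\eta/T^2$ of $x^\circ=x^*+\Delta(\iota-x^*)$. By Carathéodory's theorem, $y^0=\sum_{i=0}^D\lambda_i^0z_i$ is a convex combination of anchors of that cell. Put
$$\lambda_i=(1-T^{-2})\lambda_i^0+\frac{T^{-2}}{D+1},\qquad y=\sum_i\lambda_iz_i.$$
Then $\lambda_i\ge T^{-3}$ and $\|y-x^\circ\|_\infty\le2\eta/T^2\le2\eta\Delta^2$, so Lemma 1 applies to $y$.

Let $k_i=\lfloor\ln(1/\lambda_i)/\ln(1+\xi)\rfloor$, which is at most $6\ln T/\xi$. Let $z=\sum_i\mu_iz_i$ be the corresponding probe. Since $\lambda_i\le(1+\xi)^{-k_i}\le(1+\xi)\lambda_i$, we have $1-\xi\le\lambda_i/\mu_i\le1+\xi$. So every affine function $f$ that is nonnegative at $z_0,\dots,z_D$ satisfies
$$(1-\xi)f(z)\le f(y)\le(1+\xi)f(z).\tag{D.1}$$

**Step 2: A common policy for the cell.** After Settle, every conflict has a retired type. By Lemma 2, the actions recorded at any one pair $(h,s)$ by members of our cell are equal or twins. Let $\bar\pi$ choose one of these actions, and act arbitrarily where none is recorded.

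For a pool member $v$ in the cell, the policies $\pi^v$ and $\bar\pi$ have the same costs and transitions on the record of $v$. Couple their trajectories until they escape this record. By Lemma 4, for all $x\in\mathcal X$,
$$|U(x,\pi^v)-U(x,\bar\pi)|\le\varepsilon(v),\qquad|V(x,\pi^v)-V(x,\bar\pi)|\le\varepsilon(v).\tag{D.2}$$
Define the affine function $g(x)=I-V(x,\bar\pi)$. The choice of $x^t$ and Lemma 3 give $I\ge V^v+(\Lambda_v+1)\varepsilon(v)$. Together with (D.2), this yields
$$0\le\varepsilon(v)\le g(v)/\Lambda_v.\tag{D.3}$$

**Step 3: The response to the probe is nearly as good for the agent as $\pi^*$ at $y$.** For each $\pi\in\Pi$, define the affine function
$$f_\pi(x)=U(x,\bar\pi)+g(x)/\Lambda-U(x,\pi).$$
At an anchor $z_i$, optimality of $\pi^{z_i}$ together with (D.2) and (D.3) gives
$$U(z_i,\pi)\le U(z_i,\pi^{z_i})\le U(z_i,\bar\pi)+g(z_i)/\Lambda.$$
So $f_\pi(z_i)\ge0$, and (D.1) applies to every $f_\pi$.

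Because $\pi^z$ is a best response to $z$, we have both $f_{\pi^z}(z)\le f_{\pi^*}(z)$ and $f_{\pi^z}(z)\le f_{\bar\pi}(z)=g(z)/\Lambda$. Therefore
$$\begin{aligned}
U(y,\pi^*)-U(y,\pi^z)&=f_{\pi^z}(y)-f_{\pi^*}(y)\\
&\le(1+\xi)f_{\pi^z}(z)-(1-\xi)f_{\pi^*}(z)\\
&\le2\xi f_{\pi^z}(z)\le2\xi g(z)/\Lambda=\Delta\,g(z)/4.
\end{aligned}$$
Lemma 1 now gives
$$V^*\le V(y,\pi^z)+3R\Delta+g(z)/4.\tag{D.4}$$

**Step 4: Conclusion.** Since $\Lambda_z\ge4$, (D.3) gives $\varepsilon(z)\le g(z)/4$. The function $g$ is nonnegative at the anchors, so (D.1) gives $g(y)\ge g(z)/2$. By (D.2),
$$V(y,\pi^z)\le V(y,\bar\pi)+\varepsilon(z)=I-g(y)+\varepsilon(z)\le I-g(z)/4.$$
Substituting into (D.4) gives $V^*\le I+3R\Delta$. ∎

### D.3 The Regret Analysis

*Proof of Theorem 2.* First suppose that, for a sufficiently large absolute constant $C_1$,
$$\ln T\ge C_1D^2\ln(\eta W).\tag{D.5}$$
Then $T\ge W^{C_0}$ and $\xi\le1/2$. With probability at least $1-\delta$, the events of Lemmas 3 and 4 both hold. On these events, Lemma 5 gives
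$$\rho_t\le3R\Delta+I_t(x^t)-V^{x^t}\le3R\Delta+(\Lambda_{x^t}+2)\,\varepsilon_t(x^t)+\rho_t/2+e_t.$$
Hence
$$\operatorname{Reg}(T)\le6R\Delta T+2\sum_t(\Lambda_{x^t}+2)\,\varepsilon_t(x^t)+2\sum_te_t.$$

By Lemma 2, the episodes split into at most $W^{O(1)}$ intervals on which the pool is fixed. Each pool has at most $W^{O(D)}$ anchors, and its number of probes is at most
$$\big(W^{O(D)}\cdot7\ln T/\xi\big)^{D+1}\le W^{O(D^2)}\,T^{1/4}.$$
The plays of any one pool member contribute at most $2R\psi(1+\ln T)\le RW^{O(1)}$ to $\sum_t\varepsilon_t(x^t)$. Also $\Delta T=\Lambda/8=T^{1/2-1/(8D+8)}$. We conclude that
$$\operatorname{Reg}(T)\le O\big(H\sqrt{\eta JST}\,\Gamma+\eta HJS\Gamma^2\big)+RW^{O(D)}\,T^{\frac12-\frac1{8D+8}}+RW^{O(D^2)}\,T^{\frac14}.$$

Under (D.5), each of the last two terms is at most $H\sqrt T$. Moreover $\Gamma\le3\ln T$ and $J\le m$, so $\eta JS\Gamma^2\le9\eta W^2\le T$. Thus $\eta HJS\Gamma^2\le H\sqrt{\eta JST}\,\Gamma$. With $J=HSA+1$, the regret is $O(\sqrt{\eta H^3S^2AT}\,\Gamma)$.

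Finally, $\ln(\eta W)=\ln\eta+2HS\ln A+\ln D+\ln\ln T$. So (D.5) holds whenever $\ln T\ge C_2D^2HS\ln(\eta A)$, for an absolute constant $C_2$. Here $D^2HS=H^3S^5$. For smaller $T$, we have $\operatorname{Reg}(T)\le RT\le(\eta A)^{O(H^3S^5)}$. ∎

*Proof of Corollary 2.1.* History-dependent policies are Markov policies in the PAMDP whose states are state histories, and there are at most $S^{H+2}$ such histories. Run Algorithm 2 with cells, records and bonuses defined for this larger PAMDP, but keep the original $J$ indices and $2S$ outcomes in $\bar V_t$.

The proof of Lemma 3 is unchanged. It uses only that actions and payments are determined by the states seen so far, and that an episode visits each index at most once. The other lemmas apply to the larger PAMDP. Its size enters the proof above only through (D.5) and the search terms. ∎

### D.4 Lower Bounds

In the constructions below, unspecified costs and rewards are zero. Wherever no choice is described, all actions are twins and the agent takes the first. Ties that leave the principal indifferent are broken in a fixed order.

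*Proof of Theorem 3(a).* Use a waiting state, two absorbing states called good and bad, and $S-3$ decision states. A *node* is a decision state at one of the steps $2,\dots,\lfloor H/2\rfloor+1$. There are $\nu=\lfloor H/2\rfloor(S-3)$ nodes.

The process starts in the waiting state and leaves it so as to reach a uniformly random node. At node $j$, action $a$ leads to the good state with probability $p_{j,a}$, and otherwise to the bad state. The good state yields reward $1$ in each of the last $G=H-\lfloor H/2\rfloor-1$ steps. Note that $H/4\le G\le H/2$.

For a hidden vector $\theta\in[A]^\nu$, set
$$\alpha_a=\frac{a-1}{2A},\qquad p_{j,a}=\frac{G}{4(G-\alpha_a)}+\epsilon\,\mathbf 1\{a=\theta_j\},\qquad\epsilon=\sqrt{\frac{\nu A}{48T}}.$$
Consecutive unperturbed probabilities differ by at least $1/(8AG)$, and $T\ge H^3SA^3$ gives $\epsilon<1/(8AG)$. So $p_{j,a}$ increases strictly in $a$ and lies in $[1/4,9/16]$. Define costs in $[0,1]$ by
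$$c_{j,1}=0,\qquad c_{j,a}-c_{j,a-1}=\alpha_a(p_{j,a}-p_{j,a-1}).$$

Let $w_j(x)$ be the total payment on the good continuation from $j$, minus that on the bad continuation. The agent's gain from $a$ over $a-1$ is $(p_{j,a}-p_{j,a-1})(w_j(x)-\alpha_a)$. With ties favoring the principal, his action $a_j(x)$ is the largest $a$ with $\alpha_a\le w_j(x)$, or action $1$ if there is none. This rule does not depend on $\theta$.

Given that node $j$ is reached and $a$ is induced, the principal's value is at most
$$p_{j,a}(G-\alpha_a)=G/4+\epsilon(G-\alpha_a)\,\mathbf 1\{a=\theta_j\}.$$
Paying $\alpha_{\theta_j}$ for the good transition attains the maximum at every node simultaneously. Therefore $\operatorname{Reg}(T)\ge\epsilon GT\Phi/2$, where $\Phi$ is the fraction of pairs $(t,j)$ with $a_j(x^t)\ne\theta_j$.

Draw $\theta$ uniformly. Fix $j$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the interaction when $\theta_j=a$, and let $\mathbb P_0$ be its law when node $j$ is unperturbed. Put $N_a=\sum_t\mathbf 1\{a_j(x^t)=a\}$.

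Node $j$ is reached with probability $1/\nu$, and the relevant Bernoulli divergence is at most $\epsilon^2/(3/16)\le6\epsilon^2$. So $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le6\epsilon^2\,\mathbf E_0N_a/\nu$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\frac{\mathbf E_aN_a}{T}\le\frac1A+\sqrt{\frac{3\epsilon^2T}{\nu A}}\le\frac34.$$
Thus $\mathbf E\Phi\ge1/4$. Since $\Phi\le1$, we get $\Pr[\Phi\ge1/8]\ge1/7$. For some $\theta$, the regret is therefore at least $\epsilon GT/16=\Omega(\sqrt{H^3SAT})$ with probability at least $1/7$. ∎

*Proof of Theorem 3(b).* The initial state is fixed. The next states are $0,1,+,-$, and only state $1$ has reward $1$. Put $\epsilon=\frac12\sqrt{\eta/T}\le\frac12$. For $\sigma\in\{+,-\}$, define an instance by the following table, with the remaining mass on state $0$.

| Action | Cost | State $1$ | State $\sigma$ | State $-\sigma$ |
|---|---|---|---|---|
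| shirk | $0$ | $1/4$ | $(1-\epsilon)/(16\eta)$ | $(1+\epsilon)/(16\eta)$ |
| work | $1/8$ | $1/2$ | $(3-\epsilon)/(16\eta)$ | $(3+\epsilon)/(16\eta)$ |

The difference between the two rows does not depend on $\sigma$, so the response map does not either. Paying $\eta$ on state $\sigma$ alone makes work a best response, so $V^*\ge(5+\epsilon)/16$.

A contract that induces shirking has value at most $1/4$. A contract that induces work satisfies $x(1)/4+(x(+)+x(-))/(8\eta)\ge1/8$. Its expected payment, averaged over the two instances, is then at least $3/16$. So every contract has average value at most $5/16$. The regrets of any sequence of contracts in the two instances therefore sum to at least $\epsilon T/8$.

Bounding KL by $\chi^2$, each round contributes at most $\epsilon^2/\eta$ to the divergence between the two interactions. By Pinsker's inequality, their total variation distance is below $1/2$. In one of the instances, the regret is thus at least $\epsilon T/16=\sqrt{\eta T}/32$ with probability at least $1/4$. ∎

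*Proof of Theorem 3(c).* Use a state $o$, two track states $\mathsf B$ and $\mathsf N$, and signal states $(i,\pm)$ for $1\le i\le\lfloor(S-3)/2\rfloor$. A *slot* is a pair $j=(h,i)$ with $3\le h\le H$. There are $\nu=\Omega(HS)$ slots. The hidden parameter $\sigma\in\{\pm1\}^\nu$ is uniform.

The process starts in $o$, where the agent has three actions at step $1$:

| Action | Cost | Transition (otherwise to $o$) |
|---|---|---|
| $a_0$ | $0$ | to $\mathsf B$ with probability $1/4$ |
| $a_1$ | $9/16$ | to $\mathsf B$ with probability $1$ |
| $a_2$ | $37/128$ | to $\mathsf N$ with probability $5/8$ |

After step $1$, the state $o$ is absorbing. On either track, the process waits and then enters a signal state $(i,\pm)$ at step $h$, with $j=(h,i)$ uniform over the slots. The sign is uniform from $\mathsf B$ and equals $\sigma_j$ from $\mathsf N$. A signal state leads to $o$ with reward $1$. Each step that starts in $\mathsf N$ has cost $1$ and reward $1$.

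Fix a contract policy, and let $u_o,u_{\mathsf B},u_{\mathsf N}$ be the agent's continuation values at step $2$.

**Without $a_2$, the principal gets at most $1/4$.** This is immediate for $a_0$. If $a_1$ is a best response, comparison with $a_0$ gives $u_{\mathsf B}\ge3/4+u_o\ge3/4$. The principal's value is then at most $1-u_{\mathsf B}\le1/4$.

**With $a_2$, she can get more.** Put $\alpha=37/64$. Pay $1$ for every step from $\mathsf N$, pay $\alpha$ on leaving the signal state of sign $\sigma_j$ in each slot $j$, and pay nothing else. The agent's values for $a_0,a_1,a_2$ are $\alpha/8$, $\alpha/2-9/16$ and $\alpha/8$. So $a_2$ is a best response, and
$$V^*\ge\tfrac58(1-\alpha)=\tfrac14+\tfrac7{512}.$$

**A fixed contract rarely induces $a_2$.** If $a_2$ is a best response, comparing it with the average of $a_0$ and $a_1$ gives $\frac58(u_{\mathsf N}-u_{\mathsf B})\ge\frac1{128}$.

For $j=(h,i)$, let $b_j=x_h((i,+),o)-x_h((i,-),o)\in[-1,1]$. A step from $\mathsf N$ gives the agent a nonpositive net payoff, and a step from $\mathsf B$ gives a nonnegative one. Hence $u_{\mathsf N}-u_{\mathsf B}\le\frac1{2\nu}\sum_j\sigma_jb_j$. So $a_2$ can be a best response only if $\frac1\nu\sum_j\sigma_jb_j\ge\frac1{40}$. By Hoeffding's inequality, this has probability at most $e^{-\nu/3200}$ over $\sigma$.

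Now run the algorithm against an agent who may not use $a_2$. The resulting contracts are independent of $\sigma$. The true interaction can be coupled to this one until $a_2$ first becomes a best response. If $T\le\frac12e^{\nu/3200}$, a union bound shows that with probability at least $1/2$ this never happens. The regret is then at least $7T/512\ge T/74$. Fixing a suitable $\sigma$ completes the proof. ∎
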